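# A Linear Comparison Proof of Local Input-to-State Stability for Derivative-Free Multi-Agent Target Tracking

Claude

*Autonomous unpublished manuscript*

***Abstract*—A swarm using the Speeding-Up and Slowing-Down (SUSD) law follows a moving target from function values alone. Al-Abri, Lin, Nelson, and Zhang showed that its direction error and its tracking error are locally input-to-state stable. Their analysis assumes a complete graph, a first-order model of the objective, a simple smallest covariance eigenvalue, and a gradient bounded away from zero. The direction result needs a downhill start and a small disturbance, and the tracking result needs a uniformly downhill direction, which the first result supplies. We give a shorter, self-contained proof under these hypotheses, in every dimension. Both errors obey a linear differential inequality of the same form, so one integrating factor replaces both Lyapunov constructions and the general stability theorem applied to them. The proof yields exponential rates and linear gains. An example shows that the tracking result fails if the direction is only assumed to be downhill at each instant.**

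## I. INTRODUCTION

In multi-agent target tracking, an agent can often measure how well it is placed without knowing which way to move. The SUSD strategy addresses this by moving all agents in a common direction, each at a speed set by its own measurement. It originates in the source-seeking work of Wu, Couzin, and Zhang [2], and was developed for three dimensions in [3] and for derivative-free optimization in [4]. In [5], a version based on principal components is analyzed by singular perturbation.

The closest work is that of Al-Abri, Lin, Nelson, and Zhang [1], who treat a moving target in any dimension. Their main result has two parts: the SUSD direction approaches the negative gradient [1, Theorem 5.2], and the swarm then tracks the target [1, Theorem 5.3]. Their proof, the only one we know, first derives the motion of the whole covariance eigenframe [1, Theorems 4.1–4.3]. It then builds two Lyapunov functions with nonlinear gain functions, and twice invokes the Lyapunov theorem for input-to-state stability [6, Theorem 4.19].

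However, each error satisfies a linear inequality $\dot y\le-b(y-m)$, which can be integrated directly. Under the assumptions of [1], listed in Sections II and III, this gives the following contributions: **i)** a short derivation of the dynamics that differentiates only one eigenvector, **ii)** a proof of both parts of the main result from a one-line lemma, and **iii)** explicit exponential rates and linear gains. The model, the error variables, the disturbances, and the order of the two parts are those of [1]. The pseudoinverse formula for an eigenvector derivative [7] and the integrating-factor estimate are classical, and we derive both below. The separate result on formation shape [1, Theorem 5.1] is neither used nor treated here.

One hypothesis needs comment. In [1, Theorem 5.3] the direction error is assumed to satisfy $\theta<1$, but the proof uses a uniform margin $1-\theta\ge\epsilon$ to obtain [1, (22)]. We prove the theorem under that margin. We also prove it from $\theta(0)<1$ together with the disturbance bound of [1, Theorem 5.2]. With neither condition the statement is false, as Section VI-B shows.

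Sections II and III describe the problem and the algorithm. Section IV states the dynamics, and Section V proves convergence. Section VI gives two case studies, Section VII concludes, and Section VIII derives the dynamics.

## II. PROBLEM FORMULATION

Let $r_1,\dots,r_M\in\mathbb R^d$ be the positions of the agents, and let $r_0\in\mathbb R^d$ be the position of the target. Agent $i$ measures $z_i=z(r_i,r_0)$. We consider a trajectory on an interval $[0,T)$ with $T\le\infty$, and all assumptions refer to this interval.

*Assumption 2.1:* The interaction graph is complete, so every agent knows all relative positions.

*Assumption 2.2:* The function $z$ is $C^2$, and the target path is $C^1$ with $\|\dot r_0\|\le\bar s$.

Define
$$
r_c=\frac1M\sum_{i=1}^M r_i,\qquad x_i=r_i-r_c,\qquad z_c=z(r_c,r_0).
$$
Let $\nabla z_c$ and $\nabla z_0$ be the gradients of $z$ in its first and second arguments at $(r_c,r_0)$. The tracking error is $z_c$.

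An error $y$ driven by an input $\delta$ is *input-to-state stable* if
$$
|y(t)|\le\beta(|y(0)|,t)+\gamma\Big(\sup_{[0,t]}|\delta|\Big)
$$
for some $\beta$ of class $\mathcal{KL}$ and $\gamma$ of class $\mathcal K$. The property is *local* if the bound is required only for small initial errors and inputs. Our task is to prove such bounds for the direction error and for $z_c$. We will obtain them with $\beta$ exponentially decaying in $t$ and $\gamma$ linear.

## III. THE SUSD FRAMEWORK

Let $\lambda\ge0$ be the smallest eigenvalue of the covariance matrix
$$
C=\sum_{i=1}^M x_ix_i^\top. \tag{1}
$$
The SUSD direction $v$ is a unit eigenvector for $\lambda$, chosen continuously in time. Given gains $k_1>0$ and $k_2$, and desired distances $d_{ij}=d_{ji}$, the agents move by
$$
\dot r_i=k_1z_iv+k_2s_i,\qquad s_i=\sum_{j\ne i}\big(\|r_j-r_i\|^2-d_{ij}^2\big)(r_j-r_i). \tag{2}
$$

*Assumption 3.1:* The eigenvalue $\lambda$ is simple.

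*Assumption 3.2:* The measurements follow the first-order model $z_i=z_c+\langle\nabla z_c,x_i\rangle$.

*Assumption 3.3:* There is a constant $\mu>0$ with $\|\nabla z_c\|\ge\mu$.

Assumption 3.1 is implicit in [1], whose equations divide by the gaps between $\lambda$ and the other eigenvalues. Assumption 3.2 is [1, Assumption 4.1] in the form used there. Assumption 3.3 appears in both [1, Theorem 5.2] and [1, Theorem 5.3].

## IV. THE OPTIMIZATION DYNAMICS

Define the unit gradient, a rate, and the direction error by
$$
N=\frac{\nabla z_c}{\|\nabla z_c\|},\qquad a=k_1\|\nabla z_c\|\ge k_1\mu,\qquad \theta=1+\langle N,v\rangle\in[0,2].
$$
Thus $\theta=0$ means $v=-N$, and $\theta<1$ means that $v$ points downhill.

Let $R$ be the inverse of $C-\lambda I$ on $v^\perp$, extended by $Rv=0$. By Assumption 3.1, $R$ is well defined and positive semidefinite, and
$$
R(C-\lambda I)=I-vv^\top. \tag{3}
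$$
With $S=\sum_i(x_is_i^\top+s_ix_i^\top)$, the two disturbances are
$$
\delta_1=\langle\dot N,v\rangle-k_2\langle N,RSv\rangle,\qquad \delta_2=\langle\nabla z_0,\dot r_0\rangle. \tag{4}
$$

**Theorem 4.1:** Under the assumptions of Sections II and III, the motion (2) satisfies
$$
\dot v=-R(aCN+k_2Sv), \tag{5}
$$
$$
\dot\theta=-a\langle N,RCN\rangle+\delta_1\le-a\,\theta(2-\theta)+\delta_1, \tag{6}
$$
$$
\dot z_c=-a(1-\theta)z_c+\delta_2. \tag{7}
$$

The proof is given in Section VIII.

In an orthonormal eigenbasis $v_1=v,v_2,\dots,v_d$ of $C$, we have $R=\sum_{b\ne1}v_bv_b^\top/(\lambda_b-\lambda)$. Hence the equalities in (5), (6), and (7) are exactly equations (12), (18), and (21) of [1], with the same $\delta_1$ and $\delta_2$.

## V. CONVERGENCE ANALYSIS

Both convergence results follow from one estimate.

**Lemma 5.1:** Let $y$ be absolutely continuous on $[0,t]$, let $b$ be integrable, and let $m$ be a constant. If $\dot y\le-b(y-m)$ almost everywhere, then
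$$
y(t)\le q\,y(0)+(1-q)\,m,\qquad q=\exp\Big(-\int_0^tb\Big).
$$

*Proof:* The function $\tau\mapsto(y(\tau)-m)\exp\big(\int_0^\tau b\big)$ is nonincreasing. ∎

We measure the disturbances by
$$
D_j(t)=\sup_{[0,t]}\frac{|\delta_j|}{a}\le\frac1{k_1\mu}\sup_{[0,t]}|\delta_j|,\qquad j=1,2. \tag{8}
$$

### A. Convergence of the SUSD Direction

**Theorem 5.1:** Under the assumptions of Sections II and III, suppose that $\theta(0)<1$ and $|\delta_1|\le\epsilon k_1\|\nabla z_c\|$ for some $\epsilon\in(0,1)$. Then, for all $t<T$,
$$
\theta(t)\le\max\{\theta(0),\epsilon\},\qquad \theta(t)\le e^{-k_1\mu t}\,\theta(0)+D_1(t). \tag{9}
$$
In particular, the direction error is locally input-to-state stable. When $\delta_1=0$, the equilibrium $\theta=0$ is exponentially stable and attracts all of $[0,1)$.

*Proof:* Fix any $t$ such that $\theta\le1$ on $[0,t]$. On this interval $\theta(2-\theta)\ge\theta$, so (6) gives
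$$
\dot\theta\le-a\big(\theta-D_1(t)\big).
$$
By Lemma 5.1, $\theta(t)\le q\,\theta(0)+(1-q)D_1(t)$ with $0<q\le e^{-k_1\mu t}$. Since $D_1(t)\le\epsilon$, both bounds in (9) hold at $t$. The first gives $\theta(t)<1$, so there is no first time at which $\theta$ equals $1$. The argument therefore applies to every $t<T$. The stability claims follow from (8) and (9). ∎

### B. Convergence of the Tracking Error

**Theorem 5.2:** Under the assumptions of Sections II and III, suppose that either

(a) $\theta\le1-\eta$ on $[0,T)$ for a constant $\eta>0$, or

(b) the hypotheses of Theorem 5.1 hold, and $\eta=1-\max\{\theta(0),\epsilon\}$.

Then, for all $t<T$,
$$
|z_c(t)|\le e^{-\eta k_1\mu t}\,|z_c(0)|+\frac{D_2(t)}{\eta}. \tag{10}
$$
In particular, the tracking error is input-to-state stable with respect to $\delta_2$. When $\delta_2=0$, the equilibrium $z_c=0$ is exponentially stable.

*Proof:* By (9), case (b) implies case (a). Put $b=a(1-\theta)$, so that $b\ge\eta a\ge\eta k_1\mu$. On $[0,t]$ we have $|\delta_2|\le b\,D_2(t)/\eta$. By (7), both $y=z_c$ and $y=-z_c$ therefore satisfy
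$$
\dot y\le-b\big(y-D_2(t)/\eta\big).
$$
Lemma 5.1 gives (10), and the stability claims follow from (8). ∎

Theorems 5.1 and 5.2 give the two parts of the main result of [1]. The bound (10) does not restrict the size of $z_c(0)$ or of $\delta_2$, so it covers the inputs $|\delta_2|\le\bar s\|\nabla z_0\|$ considered there. If $z$ depends only on $r-r_0$, then $\|\nabla z_0\|=\|\nabla z_c\|$, and the last term of (10) is at most $\bar s/(\eta k_1)$.

*Remark 1:* As in [1], the bounds on $\delta_1$ and $\|\nabla z_c\|$ are hypotheses on the trajectory. The gradient bound must fail sufficiently close to a smooth minimum, which is why we allow $T<\infty$. The estimates hold for as long as the hypotheses do.

## VI. CASE STUDIES

Two examples show the limits of Theorem 5.2. They play no part in its proof.

Take $d=M=2$, $k_1=1$, $z=\|r-r_0\|^2$, and $d_{12}=2h$ with $0<h\le1$. Let $J$ be the rotation by $\pi/2$, put $\rho=\|r_c-r_0\|$, and place the agents at $r_c\pm hJv$. Then $s_1=s_2=0$, the eigenvalue $\lambda=0$ is simple with eigenvector $v$, and $\nabla z_c=-\nabla z_0=2\rho N$. The two measurements are
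$$
\rho^2+\nu\pm2h\rho\langle N,Jv\rangle,
$$
where $\nu=0$ in the first-order model and $\nu=h^2$ for exact measurements. Hence (2) is equivalent to
$$
\dot r_c=(\rho^2+\nu)v,\qquad \dot v=-2\rho\langle N,Jv\rangle Jv. \tag{11}
$$

### A. A Fleeing Target

Let $\nu=0$ and $\bar s>0$. Keep $v$ constant, and set $r_c=\bar s\,t\,v$ and $r_0=r_c+\sqrt{\bar s}\,v$. Then $N=-v$ and (11) holds, with $\theta=\delta_1=0$ and $z_c=D_2=\bar s$ for all time. Case (a) applies with $\eta=1$, and (10) becomes an equality in the limit $t\to\infty$.

### B. A Circling Target

We now show that $\theta(t)<1$ alone does not imply tracking. Take either value of $\nu$, let $c(t)=e^{-t}/4$, and solve
$$
\dot\rho=-(\rho^2+\nu)c,\qquad \dot v=-2\rho\sqrt{1-c^2}\,Jv,\qquad \dot r_c=(\rho^2+\nu)v,
$$
with $\rho(0)=1$ and $\|v(0)\|=1$. While $0\le\rho\le1$ we have $-2c\le\dot\rho\le0$. Since $\int_0^\infty2c=1/2$, the solution exists for all time and $1/2\le\rho\le1$.

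Define the target path by
$$
N=-c\,v+\sqrt{1-c^2}\,Jv,\qquad r_0=r_c-\rho N.
$$
Then (11) holds. The target velocity $\dot r_0=\dot r_c-\dot\rho N-\rho\dot N$ is bounded, and
$$
\langle N,\dot r_0\rangle=-(\rho^2+\nu)c-\dot\rho=0.
$$
Thus $\delta_2=0$, $\|\nabla z_c\|\ge1$, and $\theta=1-c<1$ for all time. Nevertheless $z_c=\rho^2\ge1/4$, so the tracking error does not tend to zero.

## VII. CONCLUSION

Under the hypotheses used in [1], the direction and tracking theorems for SUSD follow from one eigenvector derivative and two applications of an integrating factor. The argument also gives explicit rates and gains. We have not addressed which conditions on the gains and the formation guarantee the assumed bound on $\delta_1$.

## VIII. PROOF OF THE OPTIMIZATION DYNAMICS

*Proof of Theorem 4.1:* We have $\sum_ix_i=0$, and $\sum_is_i=0$ because $d_{ij}=d_{ji}$. Substituting Assumption 3.2 into (2) and separating the mean gives
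$$
\dot r_c=k_1z_cv,\qquad \dot x_i=a\,vN^\top x_i+k_2s_i.
$$
The first equation and the chain rule $\dot z_c=\langle\nabla z_c,\dot r_c\rangle+\delta_2$ give (7). The second equation and (1) give
$$
\dot C=a\big(vN^\top C+CNv^\top\big)+k_2S.
$$

A simple eigenvalue of a $C^1$ family of symmetric matrices is $C^1$, as is its continuously chosen unit eigenvector. This is a standard consequence of the implicit function theorem [7, Theorem 1]. We may therefore differentiate $(C-\lambda I)v=0$ to obtain
$$
(C-\lambda I)\dot v=\dot\lambda v-\dot Cv.
$$
Multiply by $R$. By (3), $\langle v,\dot v\rangle=0$, and $Rv=0$,
$$
\dot v=-R\dot Cv=-R(aCN+k_2Sv),
$$
which is (5). Substituting this into $\dot\theta=\langle N,\dot v\rangle+\langle\dot N,v\rangle$ gives the equality in (6).

Finally, (3) says that $RC=I-vv^\top+\lambda R$. Since $\lambda R$ is positive semidefinite,
$$
\langle N,RCN\rangle\ge1-\langle N,v\rangle^2=\theta(2-\theta),
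$$
which gives the inequality in (6). ∎
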